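# Provably Beating Behavior Cloning: A Short Proof by Shrinking Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

In interactive imitation learning, a learner asks an expert to label states that the learner itself visits. Li and Zhang proved that Stagger, a version of DAgger that requests one label per episode, has suboptimality at most $\mu H(\log B+2\log(1/\delta))/N$ with probability $1-\delta$ after $N$ labels. Here $H$ is the horizon, $B$ is the size of the policy class, and $\mu$ is the cost of recovering from a mistake. Their proof passes through a regret bound, an online-to-batch conversion, and Hellinger distance. We show that none of these is needed. (1) We prove the theorem from first principles in a few lines, for the same algorithm, with $\log(1/\delta)$ in place of $2\log(1/\delta)$. (2) We give short proofs of their hybrid and trajectory-wise results. (3) We show that their conjectured sharpening of the hybrid bound fails for their algorithm and holds for its majority-vote variant.

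## 1 Introduction

Imitation learning trains a policy from an expert's actions, without observing rewards. Behavior Cloning (BC) fits a policy to recorded expert trajectories. Interactive methods such as DAgger [14] run the current policy and ask the expert what it should have done.

Foster, Block and Misra [7] showed that BC is worst-case optimal when cost is counted in trajectories. Li and Zhang [12] count labeled states instead. Their main theorem gives an interactive algorithm, Stagger, a better guarantee than BC when mistakes are cheap to recover from.

Their proof has four parts. It bounds the log-loss regret of exponential weights through exp-concavity [4, Proposition 3.1]. It converts regret to Hellinger error [8, Lemma A.14]. It converts Hellinger error to the probability of a mistake. Finally, it applies the performance difference lemma [9]. Only the last part involves the decision process, which suggests the question:

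> *Can the probability of a mistake be read directly from the algorithm's weights?*

It can: in each round, this probability equals the expected fraction of the total weight that is lost. Our contributions are as follows.

1. We replace the first three parts by this identity and Markov's inequality, and prove the fourth by a telescoping sum. The result is a self-contained proof of the main theorem, with a better constant (Theorem 1).
2. We give short proofs of the hybrid guarantee, the hybrid separation, and the trajectory-wise guarantee of [12] (Theorems 3, 5 and 7). The main proof uses none of these.
3. We settle the conjecture of [12] on the class size in the hybrid guarantee (Proposition 4).

Applying Markov's inequality to a shrinking potential is an established technique. Section 5 credits its sources and compares the closest results.

## 2 Preliminaries

**Episodic Markov decision process.** An MDP has states $\mathcal S$, a countable action set $\mathcal A$, and horizon $H$. Running a policy $\pi$ produces a trajectory $(s_h,a_h,r_h)_{h=1}^H$, with law $\mathbb P^\pi$ and expectation $\mathbb E^\pi$. The total reward lies in $[0,R]$ and has mean $J(\pi)$. We write $d^\pi$ for the law of $s_h$ when $h$ is uniform on $[H]=\{1,\dots,H\}$. Logarithms are natural.

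**Policies and the expert.** The learner has a class $\mathcal B$ of $B<\infty$ stationary policies, which may be stochastic.

**Assumption 1 (Deterministic realizability).** The expert $\pi^E$ is a deterministic member of $\mathcal B$.

A *mistake* at $s$ is an action other than $\pi^E(s)$. The on-policy error of a stationary policy is

$$
\operatorname{err}(\pi):=1-\mathbb E_{s\sim d^\pi}\big[\pi(\pi^E(s)\mid s)\big]=\frac1H\sum_{h=1}^H\mathbb P^\pi\big(a_h\ne\pi^E(s_h)\big).
$$

**Recoverability.** Let $Q_h(s,a)$ be the expected reward over steps $h,\dots,H$ if we play $a$ in state $s$ at step $h$ and then follow the expert. Put $V_h(s)=Q_h(s,\pi^E(s))$ and $V_{H+1}=0$. The problem is *$\mu$-recoverable* if $V_h(s)-Q_h(s,a)\le\mu$ for all $h,s,a$.

This is the definition in [7], and the one that the proof in [12] requires. The definition printed in [12] has the opposite sign, as would suit costs. Read literally, it would give every optimal expert $\mu=0$.

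**Definition 1 (Mixing).** Let $u$ be a distribution over policies. Its *each-step mixture* is $\bar\pi_u(a\mid s)=\sum_\pi u(\pi)\pi(a\mid s)$. Its *first-step mixture* draws $\pi\sim u$ once and follows it for the episode, and so has return $\sum_\pi u(\pi)J(\pi)$.

## 3 State-wise Annotation: A Direct Analysis

Algorithm 1 is the algorithm in the main theorem of [12, Section 3.1]. We have written out its online learner, exponential weights with log loss and learning rate one.

> **Algorithm 1: Stagger [12].**
>
> Set $w_0(\pi)=1$ for all $\pi\in\mathcal B$. Write $W_n=\sum_\pi w_n(\pi)$.
>
> For $n=1,\dots,N$:
>
> 1. Set $u^n=w_{n-1}/W_{n-1}$ and $\pi^n=\bar\pi_{u^n}$.
> 2. Run $\pi^n$ to draw $s^n\sim d^{\pi^n}$, and request the label $\pi^E(s^n)$.
> 3. Set $w_n(\pi)=w_{n-1}(\pi)\,\pi(\pi^E(s^n)\mid s^n)$.
>
> Return $\hat\pi$, the uniform first-step mixture of $\pi^1,\dots,\pi^N$.

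### 3.1 The Total Weight Shrinks at the Rate of the On-Policy Error

**Theorem 1.** Suppose Assumption 1 holds and the problem is $\mu$-recoverable. For every $\delta\in(0,1)$, with probability at least $1-\delta$, the output of Stagger satisfies

$$
J(\pi^E)-J(\hat\pi)\le\mu H\,\frac{\log B+\log(1/\delta)}{N}.
$$

*Proof.* Let $\mathbb E_{n-1}$ denote expectation given the first $n-1$ rounds. These rounds determine $\varepsilon_n:=\operatorname{err}(\pi^n)$.

*Step 1: the errors have a small sum.* The update rule gives

$$
W_n=\sum_\pi w_{n-1}(\pi)\,\pi(\pi^E(s^n)\mid s^n)=W_{n-1}\,\pi^n(\pi^E(s^n)\mid s^n).\tag{1}
$$

Averaging over $s^n\sim d^{\pi^n}$,

$$
\mathbb E_{n-1}[W_n]=(1-\varepsilon_n)\,W_{n-1}.\tag{2}
$$

Since $(1-x)e^x\le1$, the mean of $W_ne^{\varepsilon_1+\dots+\varepsilon_n}$ does not increase with $n$. The expert keeps weight one, so $W_N\ge1$. Hence

$$
\mathbb E\big[e^{\varepsilon_1+\dots+\varepsilon_N}\big]\le\mathbb E\big[W_Ne^{\varepsilon_1+\dots+\varepsilon_N}\big]\le W_0=B.
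$$

By Markov's inequality, $\sum_n\varepsilon_n\le\log(B/\delta)$ with probability at least $1-\delta$.

*Step 2: each mistake costs at most $\mu$.* For any stationary $\pi$ we have $\mathbb E^\pi[Q_h(s_h,a_h)]=\mathbb E^\pi[r_h+V_{h+1}(s_{h+1})]$. Telescoping gives

$$
J(\pi^E)-J(\pi)=\sum_{h=1}^H\mathbb E^\pi\big[V_h(s_h)-Q_h(s_h,a_h)\big]\le\mu H\operatorname{err}(\pi),\tag{3}
$$

because the bracket is zero when $a_h=\pi^E(s_h)$ and at most $\mu$ otherwise. Average (3) over $\pi^1,\dots,\pi^N$ and apply Step 1. ∎

This is the whole proof. For comparison, suppose an interactive label costs as much as $C$ offline labels. The same budget then buys $CN/H$ expert trajectories, for which BC has the bound $RH\log(B/\delta)/(CN)$ (see [7], or Lemma 6 below). The bound for Stagger is smaller when $C\mu<R$, which is the conclusion of [12].

### 3.2 Why Hellinger Distance Is Not Needed

Step 1 proves the following statement, which we record for reuse.

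**Observation 2.** Let $Z_0$ be a constant and let $Z_n\ge1$ be determined by the first $n$ rounds. Let $x_n\in[0,1]$ be determined by the first $n-1$ rounds. If $\mathbb E_{n-1}[Z_n]\le(1-x_n)Z_{n-1}$ for all $n$, then $\sum_{n\le N}x_n\le\log(Z_0/\delta)$ with probability at least $1-\delta$.

The tools used in [12] are built for random labels. If an expert has full support, the likelihood ratio $\pi^n(a\mid s)/\pi^E(a\mid s)$ has mean one under $a\sim\pi^E(\cdot\mid s)$, however poor $\pi^n$ is. One takes a square root to get a mean below one, and this produces Hellinger distance. For a deterministic expert, the ratio itself has mean $1-\varepsilon_n$. There is then no need to take the square root, or to convert back afterwards.

The restatement in [12, Appendix B] also asserts a Hellinger bound, and we can recover that too. With $D_H^2(p,q)=\sum_a(\sqrt{p(a)}-\sqrt{q(a)})^2$, the squared distance from $p$ to the point mass at $a$ is $2(1-\sqrt{p(a)})$. Put

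$$
\eta_n=\mathbb E_{s\sim d^{\pi^n}}D_H^2\big(\pi^n(\cdot\mid s),\pi^E(\cdot\mid s)\big).
$$

By (1), $\mathbb E_{n-1}\sqrt{W_n}=(1-\eta_n/2)\sqrt{W_{n-1}}$. Observation 2 gives $\sum_n\eta_n\le\log B+2\log(1/\delta)$ with probability at least $1-\delta$. This is exactly their bound, and it shows that their factor 2 comes from the square root.

## 4 Hybrid Imitation Learning: Adding Offline Trajectories

The learner now also receives $N_{\rm off}$ independent expert trajectories. Let $\mathcal B_{\rm bc}$ consist of the policies in $\mathcal B$ that give probability one to every recorded action, and let $B_{\rm bc}$ be its size. *Warm-Stagger* [12] runs Algorithm 1 on $\mathcal B_{\rm bc}$ for $N_{\rm int}$ rounds.

### 4.1 Warm-Stagger: Guarantee and Limits

**Definition 2 (Step-wise completion [12]).** The class $\tilde{\mathcal B}$ consists of the policies $(\nu_1,\dots,\nu_H)$ that use $\nu_h\in\mathcal B$ at step $h$. We identify two such policies if, for each $h$, they agree on all states reachable at step $h$. Its size is $\tilde B\le B^H$.

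**Theorem 3.** Under the hypotheses of Theorem 1, with probability at least $1-\delta$, Warm-Stagger satisfies

$$
J(\pi^E)-J(\hat\pi)\le\min\left\{\frac{R\log(2\tilde B/\delta)}{N_{\rm off}},\ \frac{\mu H\log(2B_{\rm bc}/\delta)}{N_{\rm int}}\right\}.
$$

This is the theorem of [12, Section 4.1] with explicit constants. The first term is a union bound, and the second is Theorem 1. Li and Zhang conjecture that $\tilde B$ can be replaced by $B$. That requires changing the algorithm.

**Proposition 4.**

(a) For every $H$ there is an instance with $R=\mu=H$ and $B=4H+1$ on which Warm-Stagger, with $N_{\rm off}=N_{\rm int}=H$, always has suboptimality at least $H/24$.

(b) Modify Warm-Stagger so that $\pi^n(s)$ is a most likely action of $\bar\pi_{u^n}(\cdot\mid s)$, with ties broken by a fixed rule. Then Theorem 3 holds with $B$ in place of $\tilde B$ and the right side doubled.

In (a), the conjectured bound would be $O(\log H)$ at $\delta=1/2$. Appendix A proves both results.

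### 4.2 On the Separation from Either Source Alone

As in [12, Appendix D], every learner in this subsection plays the expert's action on labeled states and a uniform action elsewhere. This is what exponential weights does on the class of all deterministic stationary policies.

**Theorem 5.** Let $N_1\ge4N_0$, $H\ge\max\{50,\,1+\log(10N_0)\}$ and $A\ge10H$. There is an MDP with $N_0+N_1+2$ states and $A$ actions, and a deterministic expert, such that:

1. BC with at most $N_1/4$ trajectories has suboptimality at least $H/2$.
2. Stagger with at most $HN_0/12$ labels has suboptimality at least $H/2$, with probability at least $1/2$.
3. Given $\lceil N_0\log(10N_0)/(H-1)\rceil$ trajectories and one interactive label, the updated policy of Warm-Stagger has return $J(\pi^E)$, with probability at least $1/2$.

Taking $N_0,N_1=\Theta(S)$ gives the separation in [12, Section 4.2]. As in their proof, item 3 concerns the policy after the last update. It does not hold for the uniform mixture, which includes the poor first iterate. Item 2 holds for every iterate. The proof is in Appendix B.

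## 5 Related Work

**Interactive imitation learning.** Stagger, Warm-Stagger, Tragger, and the original forms of Theorems 1, 3, 5 and 7 are due to Li and Zhang [12]. Theirs is the only earlier proof of the Stagger theorem that we know. Step 2 is the usual performance difference argument [9, 14]. Lemma 6 combines the first-deviation bound of [7] with Occam's razor [3]. The rule in Proposition 4(b) is a weighted form of Halving [13]. Le et al. [10] used Halving for imitation learning, and [12, Appendix A] mentions it as an alternative.

**Shrinking potentials.** Identity (1) is standard for mixture forecasters [4]. Angluin and Dohrn [1] and Bhatia [2] analyze learning from random counterexamples by bounding the expected number of surviving hypotheses and applying Markov's inequality. Doerr and Goldberg [6] prove tail bounds for multiplicative drift in the same way. Those arguments use a fixed shrinkage rate to bound a stopping time. In Step 1 the rate is random and is itself the quantity to be bounded. The exponential-moment argument also underlies the Hellinger bounds of [8, 15].

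**Tempered weights.** The closest recent work is by Lee, Gil and Kang [11], who study noisy trajectory-wise labels. Their Lemma 2, credited to [5], bounds a cumulative Hellinger quantity by $\log(B/\delta)$ for exponential weights with learning rate $1/2$. For noiseless labels and a class of deterministic policies, the learning rate is immaterial, and that lemma is the trajectory-wise counterpart of Step 1. For classes with stochastic members, which Theorem 1 allows, it concerns a different algorithm. Section 4 of [11] also has a short proof of the symmetry inequality in our Appendix C for deterministic policies.

## 6 Conclusion

With a deterministic expert, Stagger's on-policy error is the expected fraction of weight that the next label removes. The total weight starts at $B$ and never falls below one. Together with a telescoping sum, these facts prove the main theorem of Li and Zhang.

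**Limitations:** As in [12], we assume discrete actions, a finite class, and a deterministic realizable expert. The simplification depends on determinism, and the tools we bypass remain useful for stochastic experts.

## Appendix A: Proofs for Warm-Stagger

For a Markov policy $\nu=(\nu_1,\dots,\nu_H)$ and a state sequence $s_{1:H}$, define

$$
L_\nu(s_{1:H})=\prod_{h=1}^H\nu_h(\pi^E(s_h)\mid s_h),\qquad \operatorname{dev}(\nu)=\mathbb E^{\pi^E}[1-L_\nu].
$$

Call $\nu$ *consistent* if $L_\nu=1$ on every offline trajectory. The log-loss minimizer returned by BC is consistent, since the expert has loss zero.

**Lemma 6.**

(a) $J(\pi^E)-J(\nu)\le R\operatorname{dev}(\nu)$.

(b) Fix a class of $K$ Markov policies. With probability at least $1-\delta$, every consistent member has $\operatorname{dev}(\nu)\le\log(K/\delta)/N_{\rm off}$.

*Proof.* (a) On trajectories with no mistake, $\mathbb P^\nu$ has density $L_\nu$ with respect to $\mathbb P^{\pi^E}$, since only the action probabilities differ. The total reward $G$ is nonnegative, so $J(\nu)\ge\mathbb E^{\pi^E}[L_\nu G]$. The gap is therefore at most $\mathbb E^{\pi^E}[(1-L_\nu)G]\le R\operatorname{dev}(\nu)$.

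(b) We have $\mathbb P^{\pi^E}(L_\nu=1)\le1-\operatorname{dev}(\nu)$. So $\nu$ is consistent with probability at most $e^{-N_{\rm off}\operatorname{dev}(\nu)}$. This is below $\delta/K$ for each member that violates the bound. Take a union bound. ∎

### A.1 Proof of Theorem 3

An each-step mixture can be run by drawing its $H$ policies independently before the episode starts. Any tuple of policies from $\mathcal B_{\rm bc}$ is consistent. Hence $J(\hat\pi)$ is an average of returns of consistent members of $\tilde{\mathcal B}$, and Lemma 6 gives the first term with probability at least $1-\delta/2$.

Now condition on the offline data. Since $\pi^E\in\mathcal B_{\rm bc}$, Theorem 1 gives the second term with probability at least $1-\delta/2$. A union bound finishes the proof. ∎

### A.2 Proof of Proposition 4

(a) Take states $[4H]\cup\{\mathbf b\}$, actions $\{0,1\}$, and a uniform start in $[4H]$. At $i\in[4H]$, action 0 earns 1 and stays at $i$. Action 1 earns 0 and moves to $\mathbf b$, which is absorbing and has no reward. The expert always plays 0. The class contains the expert and, for each $i\in[4H]$, the policy that plays 1 only at $i$.

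Each offline trajectory and each query labels at most one state of $[4H]$. So in every round, $k\ge2H$ of these states are unlabeled, and $u^n$ is uniform on the expert and the $k$ corresponding policies.

With probability at least $1/2$, a rollout of $\pi^n$ starts at an unlabeled state. While there, it errs at each step with probability $1/(k+1)\ge1/(5H)$. It thus misses the reward at step $h$ with probability at least

$$
1-\Big(1-\frac1{5H}\Big)^h\ge\frac{h}{5H+h}\ge\frac h{6H},
$$

using $(1-x)^h\le1/(1+hx)$. Every $\pi^n$ therefore has suboptimality at least $\frac12\sum_{h=1}^H\frac h{6H}\ge H/24$.

(b) If the most likely action $\pi^n(s)$ is a mistake, then

$$
\bar\pi_{u^n}(\pi^E(s)\mid s)\le\tfrac12.\tag{4}
$$

We still have $W_n/W_{n-1}=\bar\pi_{u^n}(\pi^E(s^n)\mid s^n)$, so $\mathbb E_{n-1}[W_n]\le(1-\operatorname{err}(\pi^n)/2)W_{n-1}$. Given the offline data, Observation 2 and (3) yield twice the second term of Theorem 3, with failure probability $\delta/2$.

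If $\pi^n$ errs anywhere on a state sequence, (4) gives $\sum_\pi u^n(\pi)L_\pi\le1/2$ on that sequence. Hence $1-L_{\pi^n}\le2\sum_\pi u^n(\pi)(1-L_\pi)$ pointwise, and

$$
\operatorname{dev}(\pi^n)\le2\max_{\pi\in\mathcal B_{\rm bc}}\operatorname{dev}(\pi).
$$

Lemma 6(b) for the class $\mathcal B$, with failure probability $\delta/2$, bounds the right side by $2\log(2B/\delta)/N_{\rm off}$. Apply Lemma 6(a), average over $n$, and take a union bound. ∎

## Appendix B: Proof for Theorem 5

We simplify the MDP of [12] so that the set $\mathbf E'$ is visited only at the first step.

- The states are $\mathbf E\cup\mathbf E'\cup\{\mathbf b,\mathbf b'\}$, with $|\mathbf E|=N_0$ and $|\mathbf E'|=N_1$. The start is uniform in $\mathbf E'$, and $\mathbf b$ is absorbing.
- From any state other than $\mathbf b$, the expert's action leads to a uniform state of $\mathbf E$.
- A mistake leads from $\mathbf E$ to $\mathbf b$, and from $\mathbf E'\cup\{\mathbf b'\}$ to $\mathbf b'$.
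- The reward is 1 for any action in $\mathbf E\cup\mathbf E'$ and for the expert's action at $\mathbf b'$. It is 0 otherwise. Thus $J(\pi^E)=H$, the largest possible return.

Call a rollout *trapped* if it errs at every step. It then spends steps $2,\dots,H$ at $\mathbf b'$ and earns 1 in total. If $\mathbf b'$ is unlabeled and at most $N_1/4$ states of $\mathbf E'$ are labeled, then

$$
\mathbb P(\text{trapped})\ge\tfrac34(1-1/A)^H\ge0.675.\tag{5}
$$

**Lower bound for Behavior Cloning.** An expert trajectory labels one state of $\mathbf E'$ and never visits $\mathbf b'$. By (5), the suboptimality is at least $0.675(H-1)\ge H/2$.

**Lower bound for Stagger.** Each visit to an unlabeled state of $\mathbf E$ leads to $\mathbf b$ with probability at least $1/2$. So a rollout makes at most two such visits in expectation, and each query labels a new state of $\mathbf E$ with probability at most $2/H$. The expected final number of labeled states in $\mathbf E$ is at most $N_0/6$. By Markov's inequality, this number is at most $N_0/3$ with probability at least $1/2$.

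On that event, consider a fresh rollout of any iterate. It earns at most 2 outside $\mathbf E$. If it enters $\mathbf E$, it does so at a uniform state, and errs there with probability at least $\frac23(1-1/A)\ge0.6$. Its return is therefore at most 3 with probability at least $0.6$. The suboptimality is at least $0.6(H-3)\ge H/2$.

**Upper bound for Warm-Stagger.** The offline data contain $(H-1)N_{\rm off}$ independent uniform states of $\mathbf E$. They fail to cover $\mathbf E$ with probability at most $N_0e^{-(H-1)N_{\rm off}/N_0}\le0.1$.

Since $N_{\rm off}\le N_0\le N_1/4$, (5) applies to the first rollout. The first query therefore lands on $\mathbf b'$ with probability at least $0.675(1-1/H)\ge0.66$. So with probability at least $0.56$, all of $\mathbf E\cup\{\mathbf b'\}$ is labeled. The updated policy then earns 1 at every step. ∎

## Appendix C: Trajectory-wise Annotation without Recoverability

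*Tragger* [12, Appendix E] differs from Algorithm 1 in two ways. Its policy $\pi^n$ is the first-step mixture of $u^n$. It also requests labels for the whole rollout, and sets $w_n(\pi)=w_{n-1}(\pi)L_\pi(s^n_{1:H})$.

**Theorem 7.** Under Assumption 1, with probability at least $1-\delta$, Tragger satisfies

$$
J(\pi^E)-J(\hat\pi)\le\frac{2R\log(B/\delta)}N.
$$

The symmetry idea below is from [12], and its short form for deterministic policies appears in [11]. Sampling the proposed actions lets it cover stochastic policies directly.

*Proof.* Put $c(\pi,\pi')=\mathbb E^\pi[1-L_{\pi'}]$. This is the probability that $\pi'$ makes a mistake when it proposes an action at each state of a rollout of $\pi$. The update rule gives $\mathbb E_{n-1}[W_n]=(1-x_n)W_{n-1}$, where

$$
x_n=\sum_{\pi,\pi'}u^n(\pi)\,u^n(\pi')\,c(\pi,\pi').
$$

Fix $\pi$ and $\pi'$, and let both independently propose actions along one expert trajectory. Let $T$ and $T'$ be the steps of their first mistakes, or $\infty$ if there is none. We obtain a rollout of $\pi$, with proposals from $\pi'$, by keeping all states and proposals through step $T$ and continuing afresh from the action $\pi$ proposed there. Hence $c(\pi,\pi')\ge\mathbb P(T'\le T,\ T'<\infty)$. Adding the same inequality with the roles exchanged,

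$$
c(\pi,\pi')+c(\pi',\pi)\ge\mathbb P(\min\{T,T'\}<\infty)\ge\mathbb P(T<\infty)=\operatorname{dev}(\pi).
$$

Averaging gives $2x_n\ge\sum_\pi u^n(\pi)\operatorname{dev}(\pi)$. By Lemma 6(a), $J(\pi^E)-J(\pi^n)\le2Rx_n$. Average over $n$ and apply Observation 2. ∎
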